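\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\cl}{\stackrel{\mathcal{L}}{\longrightarrow}}

\title{Testing for homogeneity of wavelet variances:\\ a short proof by completion to white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the spectrum of a time series is easily mistaken for long memory. Kouamo, Moulines and Roueff proposed to separate the two with a CUSUM test on squared wavelet coefficients. Their main theorem states that the Bartlett variance estimator is consistent and that the studentized partial sums converge to Brownian motion.

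We give a short proof of this theorem. Adding an independent Gaussian vector turns the wavelet coefficients into white noise. Their centered squares are then conditional expectations of independent variables, and the products of two centered squares are conditional expectations of uncorrelated variables. Tightness and consistency both follow from Jensen's inequality. No cumulant bound and no limit theorem for dependent variables is used, and the smoothness assumption on the spectrum is reduced to boundedness.

The argument also covers the test at several scales, for which we correct the stated rate of the covariance estimator.
\end{abstract}

\section{Introduction}

Slowly decaying sample correlations in a long record may come from long-range dependence or from a structural change. This ambiguity was discussed in hydrology by \citet{klemes} and in econometrics by \citet{diebold}, among many others. \citet{inclan} used cumulative sums of squares to detect changes in the variance of independent observations, and \citet{whitcher} applied the idea to wavelet coefficients. \citet{kmr} accounted for the correlation of these coefficients by normalizing with a Bartlett estimator. They called the result the W2-CUSUM statistic and derived its null distribution.

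The null hypothesis is the following. Write $[\Delta X]_t=X_t-X_{t-1}$, and let $f$ be non-negative, even and $2\pi$-periodic. The process $X$ has \emph{generalized spectral density} $f$ if, for some integer $K\geq0$, the process $\Delta^KX$ is covariance stationary with spectral density
\[
f_K(\lambda)=|1-\rme^{-\rmi\lambda}|^{2K}f(\lambda)\;.
\]
As in \citet{kmr}, a spectral density $g$ corresponds to the autocovariances $\int_{-\pi}^{\pi}\rme^{\rmi h\lambda}g(\lambda)\,d\lambda$.

Theorem~1 of \citet{kmr} asserts, for Gaussian $X$, the consistency of the Bartlett estimator and an invariance principle. Its proof uses the smoothness of the spectrum to make the covariances summable, and then expands and sums the fourth-order cumulants of the squared coefficients. The resulting bound is fed into a consistency theorem of \citet{giraitis} and into a moment criterion for tightness.

Each half of the theorem can also be approached through general results. \citet{andrews} proved the consistency of kernel variance estimators under a cumulant condition. \citet{yaskov} deduced it from a variance inequality for quadratic forms, which he established by a case analysis of fourfold sums under decay conditions on covariances of products. The invariance principle is an instance of the functional form of the theorem of \citet{breuer}. For polynomials, the usual quick route to tightness combines hypercontractivity with a moment criterion; see the introduction of \citet{nourdin}, who treat more general functions by Malliavin calculus. \citet{mansanarez}, \citet{milesis} and \citet{benhariz} have recently dealt with functions having only a finite variance. The studentized limit theorem of the last paper takes the consistency of the Bartlett estimator as a hypothesis.

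In this paper a single construction replaces the consistency theorem, the cumulant bounds and the moment criterion. Let $W$ be a centered Gaussian vector, scaled so that its covariance matrix satisfies $\Sigma\leq I$. Add to it an independent Gaussian vector with covariance $C=I-\Sigma$. The sum $Z$ is a standard white noise, and
\begin{align*}
W_i^2-\E W_i^2&=\E[\,Z_i^2-1\mid W\,]\;,\\
(W_i^2-\E W_i^2)(W_k^2-\E W_k^2)&=\E[\,(Z_i^2-1)(Z_k^2-1)-4c_{ik}Z_iZ_k\mid W\,]+2c_{ik}^2\;.
\end{align*}
By the first identity, the partial sums oscillate no more on average than those of an i.i.d.\ sequence. By the second, the variance of a quadratic form in the centered squares is at most that of a sum of uncorrelated terms.

The ingredients have a history. Comparing Gaussian vectors by adding an independent one goes back at least to \citet{anderson}. That conditioning maps Wick powers to Wick powers, so that Jensen's inequality applies, is the conditioning comparison of \citet{guerra}; see \citet[Proposition~2.8]{hu} for the identity for Hermite polynomials. The passage from a variance inequality to consistency is as in \citet{yaskov}. For the finite-dimensional distributions we use the classical diagonalization of a Gaussian quadratic form, on which \citet{kmr} also rely through a lemma of \citet{mrt08}. Our contribution is to obtain the variance inequality and tightness together from the completion, an argument we have not seen elsewhere.

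Section~\ref{sec:wavelet} sets up the wavelet coefficients and shows that their spectral density is bounded. Section~\ref{sec:single} proves the main theorem, and Section~\ref{sec:multi} treats several scales. The limit of the test statistics is recorded in Section~\ref{sec:test}.

\section{The wavelet transform of difference stationary processes}
\label{sec:wavelet}

The facts in this section are due to \citet{mrt07}. We include their short proofs.

\medskip\noindent\textbf{The wavelet setting.}
The real functions $\phi$ and $\psi$ satisfy the following conditions.
\begin{itemize}
\item[(W-1)] Both are integrable with compact support, and $\int\phi=\int\psi^2=1$.
\item[(W-2)] For some $\alpha>1$, the Fourier transform of $\psi$ is $O((1+|\xi|)^{-\alpha})$.
\item[(W-3)] $\int t^r\psi(t)\,dt=0$ for $0\leq r<M$.
\item[(W-4)] $\sum_{k\in\Z}k^r\phi(\cdot-k)$ is a polynomial of degree $r$ for $0\leq r<M$.
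\end{itemize}
The wavelet coefficients of $X$ at scale $j\geq0$ are
\[
W_{j,k}=\sum_{l\in\Z}h_{j,l}X_{2^jk-l}\;,\qquad
h_{j,l}=2^{-j/2}\int\phi(t+l)\psi(2^{-j}t)\,dt\;.
\]
The transfer function $H_j(\lambda)=\sum_lh_{j,l}\rme^{-\rmi l\lambda}$ is a trigonometric polynomial. A sample of size $n$ provides $n_j=2^{-j}n+O(1)$ consecutive coefficients at scale $j$, indexed by $k=1,\dots,n_j$.

\medskip\noindent\textbf{The spectral density of the coefficients.}
We keep the standing convention $K\leq M$, so that $\Delta^MX$ is stationary with spectral density $f_M$. For $r<M$, (W-4) and (W-3) give
\[
\sum_ll^rh_{j,l}=2^{-j/2}\int\Big(\sum_ll^r\phi(t+l)\Big)\psi(2^{-j}t)\,dt=0\;.
\]
Hence $H_j(\lambda)=(1-\rme^{-\rmi\lambda})^M\widetilde H_j(\lambda)$ for a trigonometric polynomial $\widetilde H_j$. In other words, $(W_{j,k})_k$ is obtained by applying a finite filter to $\Delta^MX$ and keeping one value in $2^j$. It is centered, Gaussian and stationary when $\Delta^MX$ is, and
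\begin{equation}\label{eq:cross}
\Cov(W_{j,k},W_{j',k'})=\int_{-\pi}^{\pi}\rme^{\rmi\lambda(2^jk-2^{j'}k')}G_{jj'}(\lambda)\,d\lambda\;,
\qquad G_{jj'}=H_j\overline{H_{j'}}f=\widetilde H_j\overline{\widetilde H_{j'}}f_M\;.
\end{equation}
A change of variable shows that $\gamma_j(h)=\Cov(W_{j,0},W_{j,h})$ has the spectral density
\[
D_j(\lambda)=2^{-j}\sum_{l=0}^{2^j-1}G_{jj}\big(2^{-j}(\lambda+2\pi l)\big)\;.
\]
We write $\sigma_j^2=\gamma_j(0)=\int_{-\pi}^\pi|H_j|^2f$ and assume that
\begin{equation}\label{eq:bounded}
\sup_{0<|\lambda|\leq\pi}\lambda^{2M}f(\lambda)<\infty\;.
\end{equation}
Since $|1-\rme^{-\rmi\lambda}|\leq|\lambda|$, the functions $f_M$, $G_{jj'}$ and $D_j$ are then bounded. By Parseval's identity,
\begin{equation}\label{eq:v}
v_j:=2\sum_{h\in\Z}\gamma_j(h)^2=4\pi\int_{-\pi}^{\pi}D_j(\lambda)^2\,d\lambda<\infty\;.
\end{equation}

\section{Asymptotic distribution of the W2-CUSUM process}

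\subsection{The single-scale case}
\label{sec:single}

Let $\widehat\sigma_j^2=n_j^{-1}\sum_{i=1}^{n_j}W_{j,i}^2$ be the scalogram. The Bartlett estimator with bandwidth $q=q(n_j)$ is the sum of the sample autocovariances of the squared coefficients with triangular weights:
\begin{equation}\label{eq:bartlett}
s_{j,n_j}^2=\frac1{n_j}\sum_{i,k=1}^{n_j}\Big(1-\frac{|i-k|}{q+1}\Big)_+
(W_{j,i}^2-\widehat\sigma_j^2)(W_{j,k}^2-\widehat\sigma_j^2)\;.
\end{equation}
We denote by $B$ a standard Brownian motion and by $D([0,1])$ the Skorokhod space, and we put $\omega(x,\delta)=\sup_{|t-s|\leq\delta}|x(t)-x(s)|$. Recall the basic criterion for weak convergence \citep[Section~13]{billingsley}: c\`adl\`ag processes $x_N$ converge in law to a continuous process if their finite-dimensional distributions do and
\begin{equation}\label{eq:criterion}
\lim_{\delta\to0}\limsup_{N\to\infty}\E\,\omega(x_N,\delta)=0\;.
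\end{equation}

\begin{theorem}\label{th:single}
Let $X$ be a Gaussian process whose generalized spectral density satisfies \eqref{eq:bounded}, with $\Delta^MX$ centered and non-deterministic. Assume (W-1)--(W-4), $q(n_j)\to\infty$ and $q(n_j)/n_j\to0$. Then, for each fixed scale $j$, as $n\to\infty$,
\begin{equation}\label{eq:consistency}
s_{j,n_j}^2\cp v_j\;.
\end{equation}
Unless the filter $H_j$ is identically zero, $v_j>0$ and
\begin{equation}\label{eq:fclt}
\frac1{n_j^{1/2}s_{j,n_j}}\sum_{i=1}^{\lfloor n_jt\rfloor}(W_{j,i}^2-\sigma_j^2)\cl B(t)\quad\text{in }D([0,1])\;.
\end{equation}
\end{theorem}

\begin{remark}
This is Theorem~1 of \citet{kmr} under weaker hypotheses. They require $\lambda^{2M}f(\lambda)$ to have a bounded second derivative, which implies \eqref{eq:bounded}, and they take $q$ non-decreasing. The condition $H_j\not\equiv0$ is implicit in their statement, since without it the ratio in \eqref{eq:fclt} is $0/0$.
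\end{remark}

\begin{remark}
The limit identified in their proof is also $2\sum_h\gamma_j(h)^2$, but it is printed as $\pi^{-1}\int D_j^2$. That expression is correct only if $D_j$ is replaced by $2\pi D_j$. For instance, independent standard normal coefficients have $D_j=1/(2\pi)$ and $v_j=2$, in agreement with \eqref{eq:v}.
\end{remark}

\begin{proof}
Write $N=n_j$, $W_i=W_{j,i}$, $Y_i=W_i^2-\E W_i^2$ and $S_N(t)=N^{-1/2}\sum_{i=1}^{\lfloor Nt\rfloor}Y_i$. Since $W$ is Gaussian, $\E Y_iY_k=2\gamma_j(i-k)^2$. Multiplying $X$ by a constant, we may assume that $2\pi D_j\leq1$. The covariance matrix $\Sigma$ of $W=(W_1,\dots,W_N)^\top$ then satisfies $\Sigma\leq I$, because
\[
a^\top\Sigma a=\int_{-\pi}^\pi\Big|\sum_ka_k\rme^{\rmi k\lambda}\Big|^2D_j(\lambda)\,d\lambda\leq\sum_ka_k^2\;.
\]
We first carry out the completion. Consistency, finite-dimensional convergence and tightness then take one step each.

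\medskip\noindent\textbf{Completion to white noise.}
This paragraph applies to any centered Gaussian vector $W$ with $\Sigma\leq I$. Let $V$ be a centered Gaussian vector, independent of $W$, with covariance $C=(c_{ik})=I-\Sigma$. Then $Z=W+V$ has independent standard normal coordinates. The variables $\eta_i=Z_i^2-1$ are i.i.d., with first four moments $0$, $2$, $8$, $60$, and
\[
\eta_i=Y_i+2W_iV_i+(V_i^2-c_{ii})\;.
\]
Integrating out $V$ gives
\begin{equation}\label{eq:first}
\E[\eta_i\mid W]=Y_i\;,
\end{equation}
as well as $\E[\eta_i\eta_k\mid W]=Y_iY_k+4c_{ik}W_iW_k+2c_{ik}^2$ and $\E[Z_iZ_k\mid W]=W_iW_k+c_{ik}$. Therefore
\begin{equation}\label{eq:second}
\E[\zeta_{ik}\mid W]=Y_iY_k-2c_{ik}^2\;,\qquad\text{where}\quad\zeta_{ik}=\eta_i\eta_k-4c_{ik}Z_iZ_k\;.
\end{equation}

The variables $\zeta_{ik}$, $i\leq k$, are uncorrelated. Indeed, the $\zeta_{ii}$ are independent. If $i<k$, any other member of the family omits one of the coordinates $Z_i$, $Z_k$, and $\zeta_{ik}$ integrates to zero in that coordinate. Moreover, since $0\leq C\leq I$,
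\[
\Var\,\zeta_{ii}=56-64c_{ii}+32c_{ii}^2\leq56\;,\qquad
\Var\,\zeta_{ik}=4+16c_{ik}^2\leq20\quad(i\neq k)\;.
\]
Conditional expectation does not increase variance. Thus, for every symmetric matrix $A=(a_{ik})$,
\begin{equation}\label{eq:quad}
\Var(Y^\top AY)\leq\sum_ia_{ii}^2\Var\,\zeta_{ii}+4\sum_{i<k}a_{ik}^2\Var\,\zeta_{ik}\leq56\sum_{i,k}a_{ik}^2\;.
\end{equation}

\medskip\noindent\textbf{Step 1.}
Let $m=q+1$ and $a_{ik}=(1-|i-k|/m)_+$. These entries lie in $[0,1]$, and each row of $A$ has sum at most $m$. Also $mA$ is the Gram matrix of the indicators of the intervals $[i,i+m)$, so $\|y\|_A=(y^\top Ay/N)^{1/2}$ is a seminorm. By dominated convergence and \eqref{eq:quad},
\[
\E\|Y\|_A^2=2\sum_{h\in\Z}\Big(1-\frac{|h|}m\Big)_+\Big(1-\frac{|h|}N\Big)_+\gamma_j(h)^2\to v_j\;,
\qquad\Var\|Y\|_A^2\leq\frac{56\,m}N\to0\;.
\]
Let $\bar Y$ be the average of the $Y_i$ and $\mathbf 1$ the vector of ones. Then \eqref{eq:bartlett} reads $s_{j,n_j}=\|Y-\bar Y\mathbf 1\|_A$, and $\E\bar Y^2\leq2/N$ by \eqref{eq:first}. The triangle inequality gives
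\[
\big|s_{j,n_j}-\|Y\|_A\big|\leq|\bar Y|\,\|\mathbf 1\|_A\leq\sqrt m\,|\bar Y|=O_P\big(\sqrt{m/N}\big)\;,
\]
which proves \eqref{eq:consistency}.

\medskip\noindent\textbf{Step 2.}
A finite linear combination $Q_N=\sum_p\mu_pS_N(t_p)$ equals $N^{-1/2}\sum_ig(i/N)Y_i$, where $g=\sum_p\mu_p1_{(0,t_p]}$. By dominated convergence,
\[
\Var\,Q_N=2\sum_{h\in\Z}\gamma_j(h)^2\,\frac1N\sum_{i=1}^Ng\Big(\frac iN\Big)g\Big(\frac{i+h}N\Big)
\to v_j\int_0^1g^2=v_j\Var\Big(\sum_p\mu_pB(t_p)\Big)\;.
\]
Write $W$, in law, as $\Sigma^{1/2}$ times a standard normal vector, and diagonalize the symmetric matrix $N^{-1/2}\Sigma^{1/2}\mathrm{diag}(g(i/N))\Sigma^{1/2}$. Its eigenvalues satisfy $|\lambda_r|\leq N^{-1/2}\sup|g|$, and $Q_N$ has the law of $\sum_{r=1}^N\lambda_r\eta_r$. As $\sum_r|\lambda_r|^3=O(N^{-1/2})$, Lyapunov's theorem shows that $Q_N$ converges to the centered normal law with the above variance. (If that variance is zero, use Chebyshev's inequality.) The finite-dimensional distributions of $S_N$ therefore converge to those of $\sqrt{v_j}\,B$.

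\medskip\noindent\textbf{Step 3.}
Let $S_N^*(t)=N^{-1/2}\sum_{i=1}^{\lfloor Nt\rfloor}\eta_i$. The modulus $\omega(S_N,\delta)$ is a convex function of $Y$, so \eqref{eq:first} and Jensen's inequality give
\[
\E\,\omega(S_N,\delta)\leq\E\,\omega(S_N^*,\delta)\xrightarrow[N\to\infty]{}\E\,\omega(\sqrt2B,\delta)\xrightarrow[\delta\to0]{}0\;.
\]
The first limit is Donsker's theorem for the i.i.d.\ variables $\eta_i$, with uniform integrability supplied by Doob's inequality $\E\sup_tS_N^*(t)^2\leq8$. The second is dominated convergence. Thus \eqref{eq:criterion} holds, and $S_N\cl\sqrt{v_j}\,B$ in $D([0,1])$.

Finally, $f$ is positive on a set of positive measure because $\Delta^MX$ is non-deterministic, and a non-zero $H_j$ has finitely many zeros in $[-\pi,\pi]$. Hence $v_j\geq2\sigma_j^4>0$, and Slutsky's lemma yields \eqref{eq:fclt}.
\end{proof}

\subsection{The multiple-scale case}
\label{sec:multi}

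The completion does not use stationarity, so it applies to the coefficients of several scales at once. Fix $J_1\leq J_2$, and put $d=J_2-J_1+1$, $N=n_{J_2}$, $q=q(N)$ and $p_j=2^{J_2-j}$. Define the $d$-dimensional vectors
\[
\bY_i=\Big[\sum_{k=p_j(i-1)+1}^{p_ji}W_{j,k}^2\Big]_{J_1\leq j\leq J_2}\;,\qquad
S_{J_1,J_2}(t)=\frac1{\sqrt N}\Big[\sum_{k=1}^{\lfloor n_jt\rfloor}W_{j,k}^2\Big]_{J_1\leq j\leq J_2}\;.
\]
The sequence $(\bY_i)$ is stationary by \eqref{eq:cross}. Let $R(h)=\Cov(\bY_1,\bY_{1+h})$, let $\bar\bY$ be the average of $\bY_1,\dots,\bY_N$, and set
\[
\Gamma=\sum_{h\in\Z}R(h)\;,\qquad
\widehat\Gamma=\frac1N\sum_{i,k=1}^N\Big(1-\frac{|i-k|}{q+1}\Big)_+(\bY_i-\bar\bY)(\bY_k-\bar\bY)^\top\;.
\]

\begin{theorem}\label{th:multi}
Assume the hypotheses of Theorem~\ref{th:single}, with $H_j\not\equiv0$ for $J_1\leq j\leq J_2$. Then $\Gamma$ is positive definite, $\widehat\Gamma\cp\Gamma$, and
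\begin{equation}\label{eq:multi}
\widehat\Gamma^{-1/2}\big(S_{J_1,J_2}(t)-\E S_{J_1,J_2}(t)\big)\cl(B_1(t),\dots,B_d(t))^\top\quad\text{in }D([0,1])^d\;,
\end{equation}
where the $B_\ell$ are independent standard Brownian motions. If moreover $f_M$ is Lipschitz, then
\begin{equation}\label{eq:rate}
\widehat\Gamma=\Gamma+O_P\big(\sqrt{q/N}\big)+O(1/q)\;.
\end{equation}
\end{theorem}

\begin{remark}
The smoothness hypothesis of \citet{kmr} makes $f_M$ Lipschitz. Their Theorem~2, whose proof is omitted, has $q/N$ in place of $\sqrt{q/N}$. The following example shows that this faster rate is false.

Take a unit Gaussian white noise, an orthonormal Daubechies wavelet and $J_1=J_2=1$. The coefficients are then independent standard normal variables, and $\widehat\Gamma=N^{-1}\eta^\top PAP\eta$, where $A$ is the matrix of Step~1 and $P=I-\mathbf 1\mathbf 1^\top/N$. In Frobenius norm, $|A|_F^2\sim2Nm/3$. Also $|A-PAP|_F\leq2m$, since $A-PAP=(I-P)A+PA(I-P)$ and both terms have rank at most one and norm at most $m$. The first inequality in \eqref{eq:quad} is an equality when $C=0$, so
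\[
\Var\,\widehat\Gamma\geq8N^{-2}|PAP|_F^2\sim\frac{16\,q}{3N}\;.
\]
The $L^4$ and $L^2$ norms of Gaussian polynomials of degree at most four are equivalent, uniformly in the number of variables \citep[Chapter~5]{janson}. By the Paley--Zygmund inequality, $\widehat\Gamma-\Gamma$ is therefore not $o_P(\sqrt{q/N})$. For $q=\lfloor\sqrt N\rfloor$ this excludes the bound $O_P(q/N+1/q)$.
\end{remark}

\begin{proof}
Put $\rho_{jj'}(s)=\int_{-\pi}^\pi\rme^{\rmi s\lambda}G_{jj'}(\lambda)\,d\lambda$. By \eqref{eq:cross},
\begin{equation}\label{eq:R}
R_{jj'}(h)=2\sum_{k=1}^{p_j}\sum_{k'=1}^{p_{j'}}\rho_{jj'}(2^jk-2^{j'}k'-2^{J_2}h)^2\;.
\end{equation}
Parseval's identity gives $\sum_h|R(h)|<\infty$. If $f_M$ is Lipschitz, so is $G_{jj'}$, and Parseval's identity for its derivative gives $\sum_h|h|\,|R(h)|<\infty$.

Let $W$ be the vector of all the coefficients entering $\bY_1,\dots,\bY_N$. By the Cauchy--Schwarz inequality, its covariance matrix is at most $2\pi d\max_j\sup D_j$ times the identity. After scaling it is at most $I$, and the completion applies.

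\medskip\noindent\textbf{Step 1.}
Fix $u\in\R^d$ and let $y_i=u^\top(\bY_i-\E\bY_i)$. The $y_i$ are linear combinations, with fixed weights, of disjoint blocks of centered squares of fixed size. Hence $y^\top Ay$ is a quadratic form in the centered squares whose squared entries sum to $O(Nm)$. By \eqref{eq:quad} and \eqref{eq:first}, $\Var\|y\|_A^2=O(m/N)$ and $\E\bar y^2=O(1/N)$. As in the single-scale case, it follows that
\[
u^\top\widehat\Gamma u=\|y-\bar y\mathbf 1\|_A^2
=\sum_{h\in\Z}\Big(1-\frac{|h|}m\Big)_+\Big(1-\frac{|h|}N\Big)_+u^\top R(h)u+O_P\big(\sqrt{m/N}\big)\;.
\]
The weight of lag $h$ differs from $1$ by at most $\min(1,|h|/m+|h|/N)$. By polarization, this proves $\widehat\Gamma\cp\Gamma$, and \eqref{eq:rate} in the Lipschitz case.

\medskip\noindent\textbf{Step 2.}
Let $\mathbf S_N(t)=N^{-1/2}\sum_{i=1}^{\lfloor Nt\rfloor}(\bY_i-\E\bY_i)$. For an $\R^d$-valued step function $g$, the sum $N^{-1/2}\sum_ig(i/N)^\top(\bY_i-\E\bY_i)$ has variance tending to $\int_0^1g^\top\Gamma g$, by dominated convergence. It involves $O(N)$ centered squares with coefficients $O(N^{-1/2})$, so diagonalization and Lyapunov's theorem again give a normal limit. By \eqref{eq:first}, each coordinate of $\mathbf S_N$ is the conditional expectation of a normalized random walk whose steps are sums of $p_j$ of the variables $\eta$. Jensen's inequality gives \eqref{eq:criterion} as before. Thus $\mathbf S_N\cl\Gamma^{1/2}(B_1,\dots,B_d)^\top$.

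The difference $\lfloor n_jt\rfloor-p_j\lfloor Nt\rfloor$ is bounded uniformly in $t$ and $n$, and the largest absolute value among $O(N)$ centered squares is $O_P(N^{1/4})$, by their fourth moments. Hence $S_{J_1,J_2}-\E S_{J_1,J_2}-\mathbf S_N$ tends to zero uniformly, in probability. This gives \eqref{eq:multi} once $\Gamma$ is known to be invertible.

\medskip\noindent\textbf{Step 3.}
Let $\Theta_j$ be the subgroup of $\R/2\pi\Z$ generated by $2\pi2^{-j}$. For $j'\leq j$, sum \eqref{eq:R} over $h$, write the indicator of $2^{j'}\Z$ as $2^{-j'}\sum_{\theta\in\Theta_{j'}}\rme^{\rmi s\theta}$, and apply Parseval's identity:
\[
\Gamma_{jj'}=2p_j\sum_{s\in2^{j'}\Z}\rho_{jj'}(s)^2
=4\pi\,2^{J_2-j-j'}\sum_{\theta\in\Theta_j\cap\Theta_{j'}}\int_{-\pi}^\pi G_{jj'}(\lambda)\overline{G_{jj'}(\lambda+\theta)}\,d\lambda\;.
\]
By symmetry, the last expression equals $\Gamma_{jj'}$ for all $j,j'$. Consequently
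\[
u^\top\Gamma u=4\pi\,2^{J_2}\sum_{\theta\in\Theta_{J_2}}\int_{-\pi}^\pi
\Big|\sum_{j:\,\theta\in\Theta_j}2^{-j}u_jH_j(\lambda)\overline{H_j(\lambda+\theta)}\Big|^2f(\lambda)f(\lambda+\theta)\,d\lambda\;.
\]
Given $u\neq0$, let $j$ be the largest index with $u_j\neq0$, and take $\theta=2\pi2^{-j}$. The inner sum then reduces to its $j$-th term, which has finitely many zeros. A non-deterministic process has an integrable log-spectral density \citep[Section~5.8]{brockwell}, so $f>0$ almost everywhere. Hence $u^\top\Gamma u>0$.
\end{proof}

\section{Test statistics}
\label{sec:test}

The W2-CUSUM process of \citet{kmr} is
\[
T_{J_1,J_2}(t)=\big(S_{J_1,J_2}(t)-tS_{J_1,J_2}(1)\big)^\top\widehat\Gamma^{-1}\big(S_{J_1,J_2}(t)-tS_{J_1,J_2}(1)\big)\;.
\]
The expectation of $S_{J_1,J_2}(t)-tS_{J_1,J_2}(1)$ is $O(N^{-1/2})$ uniformly in $t$. Under the hypotheses of Theorem~\ref{th:multi}, the continuous mapping theorem therefore gives
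\[
T_{J_1,J_2}(t)\cl\sum_{\ell=1}^d\big(B_\ell(t)-tB_\ell(1)\big)^2\quad\text{in }D([0,1])\;.
\]
Taking the integral or the supremum over $t$ yields the null limits of their Cram\'er--von Mises and Kolmogorov--Smirnov statistics. These limits thus hold under the boundedness condition \eqref{eq:bounded}, with no smoothness of the spectrum.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Andrews(1991)]{andrews}
Andrews, D.~W.~K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.

\bibitem[Ben Hariz(2026)]{benhariz}
Ben Hariz, S. (2026). A functional Breuer--Major theorem under finite variance, with application to the $R/S$ test for long memory. arXiv:2611.26793.

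\bibitem[Billingsley(1999)]{billingsley}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Breuer and Major(1983)]{breuer}
Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.

\bibitem[Brockwell and Davis(1991)]{brockwell}
Brockwell, P.~J. and Davis, R.~A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.

\bibitem[Diebold and Inoue(2001)]{diebold}
Diebold, F.~X. and Inoue, A. (2001). Long memory and regime switching. \emph{J. Econometrics} 105, 131--159.

\bibitem[Giraitis et~al.(2003)]{giraitis}
Giraitis, L., Kokoszka, P., Leipus, R. and Teyssi\`ere, G. (2003). Rescaled variance and related tests for long memory in volatility and levels. \emph{J. Econometrics} 112, 265--294.

\bibitem[Guerra et~al.(1975)]{guerra}
Guerra, F., Rosen, L. and Simon, B. (1975). The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics. \emph{Ann. of Math.} 101, 111--259.

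\bibitem[Hu et~al.(2014)]{hu}
Hu, Y., Nualart, D., Tindel, S. and Xu, F. (2014). Density convergence in the Breuer--Major theorem for Gaussian stationary sequences. arXiv:1403.3413.

\bibitem[Incl\'an and Tiao(1994)]{inclan}
Incl\'an, C. and Tiao, G.~C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89, 913--923.

\bibitem[Janson(1997)]{janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kleme\v{s}(1974)]{klemes}
Kleme\v{s}, V. (1974). The Hurst phenomenon: a puzzle? \emph{Water Resour. Res.} 10, 675--688.

\bibitem[Kouamo et~al.(2011)]{kmr}
Kouamo, O., Moulines, E. and Roueff, F. (2011). Testing for homogeneity of variance in the wavelet domain. arXiv:1106.1266.

\bibitem[Mansanarez et~al.(2026)]{mansanarez}
Mansanarez, P., Poly, G. and Zheng, G. (2026). Breuer--Major--Donsker invariance principle. arXiv:2607.11469.

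\bibitem[Milesis and Zheng(2026)]{milesis}
Milesis, D. and Zheng, G. (2026). $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer--Major--Donsker principles. arXiv:2610.09404.

\bibitem[Moulines et~al.(2007)]{mrt07}
Moulines, E., Roueff, F. and Taqqu, M.~S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{J. Time Ser. Anal.} 28, 155--187.

\bibitem[Moulines et~al.(2008)]{mrt08}
Moulines, E., Roueff, F. and Taqqu, M.~S. (2008). A wavelet Whittle estimator of the memory parameter of a nonstationary Gaussian time series. \emph{Ann. Statist.} 36, 1925--1956.

\bibitem[Nourdin and Nualart(2020)]{nourdin}
Nourdin, I. and Nualart, D. (2020). The functional Breuer--Major theorem. \emph{Probab. Theory Related Fields} 176, 203--218.

\bibitem[Whitcher et~al.(2002)]{whitcher}
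Whitcher, B., Byers, S.~D., Guttorp, P. and Percival, D.~B. (2002). Testing for homogeneity of variance in time series: long memory, wavelets, and the Nile River. \emph{Water Resour. Res.} 38(5).

\bibitem[Yaskov(2015)]{yaskov}
Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. arXiv:1511.02723.

\end{thebibliography}
\end{document}
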